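# A Short Proof of the Pinsker Bound for the Derivative of the Invariant Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalalyan and Kutoyants found the exact asymptotics of the minimax $L^2$ risk for the derivative of the invariant density of a stationary scalar diffusion with unit diffusion coefficient. Their parameter set is a Sobolev ball restricted by three integrability conditions. We give a short proof of both the lower and the upper bound. The lower bound is obtained for every fixed value of the constants in these conditions. The upper bound follows from an explicit inequality valid for every observation time.

**AMS Subject Classification:** 62M05, 62G07, 62G20.

**Key words:** ergodic diffusion, derivative estimation, Pinsker's constant, van Trees inequality, time reversal.

## 1. Introduction

Let a path $X^T=\{X_t,\ 0\le t\le T\}$ of the diffusion

$$dX_t=S(X_t)\,dt+dW_t \tag{1}$$

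be observed, where $W$ is a standard Wiener process independent of $X_0$. The unknown trend coefficient $S$ lies in the set $\Sigma_0$ of functions for which (1) has a weak solution that is unique in law and ergodic. The invariant density $f_S(x)$ is proportional to $\exp\{2\int_0^xS(v)\,dv\}$, so that $f_S'=2Sf_S$. Throughout, $X_0$ has density $f_S$, and the process is therefore stationary. The function to be estimated is $f_S'$.

Dalalyan and Kutoyants [5] proved the analogue of Pinsker's theorem [13] for this problem. Exact constants for estimation of the trend itself were obtained in [3, 4, 6]; see also the monograph [11]. The lower bounds in [5] and [6] follow a common scheme. The trend is expanded in a trigonometric system, the coefficients receive a product prior, and the van Trees inequality [7] is applied, as in [1, 8]. Much of the work then goes into error terms. The prior charges points outside the parameter set, and their contribution must be removed. In [5], moreover, both the target and the constraints are nonlinear in the coefficients, and the central density changes with $T$.

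We keep the van Trees inequality, Pinsker's variances, and the flat central density and smooth window of [5]. Three changes shorten the proof.

* We perturb the density linearly, as is customary for independent observations (cf. [15]), and only at high frequencies. This places a whole ellipsoid, independent of $T$, inside the parameter set.
* We multiply the Gaussian prior by the square of a smooth cutoff. The resulting prior is supported in the ellipsoid, so there is no exceptional event to remove. The cutoff is the usual localization device for Dirichlet integrals, and compactly supported priors with small Fisher information are classical [2].
* In the upper bound we use the variance inequality for reversible processes [10], proved by the time reversal argument of Lyons and Zheng [12]. It cancels the boundary terms that are estimated in [5].

Section 2 contains the lower bound, Section 3 the upper bound, and Section 4 some consequences. No result of [5] is used. Besides standard stochastic calculus, we need only the reversibility of stationary scalar diffusions, which is stated in Section 3.

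We now define the parameter set. Let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$ and $\chi$ an indicator. Let $\xi$ have density $f_S$ and distribution function $F_S$, and put

$$\Psi_S(x,y)=\frac{\chi_{\{y>x\}}-F_S(y)}{f_S(y)}.$$

Fix an integer $k\ge1$ and positive numbers $R$, $D$, $B_0$. As in [5], $\Sigma_D$ is the set of all $S\in\Sigma_0$ such that

$$\big\|f_S^{(k+1)}\big\|^2\le R, \tag{2}$$

$$\sup_{B>B_0}B^2\int_{|x|>B}f_S'(x)^2\,dx<D, \tag{3}$$

$$\sup_{B>B_0}B^{-2}\int_{|x|<B}f_S'(x)^2\,\mathbf E_S\Big[\int_0^\xi\Psi_S(x,y)\,dy\Big]^2dx<D, \tag{4}$$

$$\int_{\mathbb R}f_S'(x)^2\,\mathbf E_S\Psi_S(x,\xi)^2\,dx<D. \tag{5}$$

The risk of an estimator $\bar\vartheta_T$ is $R_T(\bar\vartheta_T,f_S')=\mathbf E_S\|\bar\vartheta_T-f_S'\|^2$. Theorems 1 and 2 below give

$$\lim_{T\to\infty}\ \inf_{\bar\vartheta_T}\ \sup_{S\in\Sigma_D}T^{2k/(2k+1)}R_T(\bar\vartheta_T,f_S')=P(k,R), \tag{6}$$

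where the infimum is over all estimators and

$$P(k,R)=(2k+1)\left(\frac{\pi(k+1)(2k+1)}{4k}\right)^{-2k/(2k+1)}R^{1/(2k+1)}.$$

This contains Theorems 1 and 2 of [5], which are stated for $k\ge2$ and with an additional limit $D\to\infty$.

Both proofs use the quantities

$$r_T=P(k,R)\,T^{-2k/(2k+1)},\qquad \alpha=\left(\frac{\pi RT(k+1)(2k+1)}{4k}\right)^{1/(2k+1)}.$$

Evaluating the integrals gives

$$\frac{4\alpha^{2k+1}}{\pi T}\int_0^1u^k(1-u^k)\,du=R,\qquad \frac{4\alpha}{\pi T}\int_0^1(1-u^k)\,du=\frac{(2k+1)R}{\alpha^{2k}}=r_T. \tag{7}$$

## 2. Lower Bound

**THEOREM 1.** *For every integer $k\ge1$ and all $R,D,B_0>0$,*

$$\liminf_{T\to\infty}\ \inf_{\bar\vartheta_T}\ \sup_{S\in\Sigma_D}T^{2k/(2k+1)}R_T(\bar\vartheta_T,f_S')\ge P(k,R).$$

*Proof.* Fix $\rho\in(0,1)$. We shall choose a length $a$, then an index $m$, and only afterwards let $T\to\infty$.

Let $p$ be a positive $C^\infty$ probability density which equals $\rho/2$ on $[-1,1]$ and is proportional to $e^{-|x|}$ for large $|x|$. Put $f_0(x)=a^{-1}p(x/a)$. Let $U:\mathbb R\to[0,1]$ be a $C^\infty$ function with support in $(-a,a)$ such that $\int_{-a}^a(1-U)\le(1-\rho)a$. For $j\ge1$ define

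$$\lambda_j=\frac{\pi j}{2a},\qquad e_j(x)=\frac{\cos\big(\lambda_j(x+a)\big)}{\sqrt a},\qquad \phi_j=-\lambda_j^{-2}(Ue_j)'.$$

Each of the systems $\{e_j\}$ and $\{\lambda_j^{-k}e_j^{(k)}\}$ is orthonormal in $L^2[-a,a]$.

Let $\Theta_m$ be the set of finitely supported sequences $\theta=(\theta_j)_{j>m}$ with

$$Q(\theta)=\sum_{j>m}\lambda_j^{2k}\theta_j^2\le\rho R.$$

Our parametric family is

$$f_\theta=f_0+\sum_{j>m}\theta_j\phi_j,\qquad S_\theta=\frac{f_\theta'}{2f_\theta},\qquad\theta\in\Theta_m.$$

Since $e_j''=-\lambda_j^2e_j$, the Leibniz formula gives, for fixed $a$ and $U$ and uniformly in $x$,

$$\phi_j=O(j^{-1}),\qquad \phi_j'=Ue_j+O(j^{-1}),\qquad \phi_j^{(k+1)}=Ue_j^{(k)}+O(j^{k-1}). \tag{8}$$

All these terms vanish outside $[-a,a]$.

We write $o_m(1)$ for a quantity that tends to zero as $m\to\infty$ with $a$ and $U$ fixed, uniformly in $x$, $j>m$ and $\theta\in\Theta_m$. By the Cauchy–Schwarz inequality,

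$$\sum_{j>m}j^{k-1}|\theta_j|\le\Big(\sum_{j>m}j^{2k}\theta_j^2\Big)^{1/2}\Big(\sum_{j>m}j^{-2}\Big)^{1/2}=o_m(1). \tag{9}$$

Thus $f_\theta=f_0$ outside $[-a,a]$, and

$$f_\theta=\frac{\rho}{2a}+o_m(1),\qquad f_\theta'=o_m(1)\qquad\text{on }[-a,a]. \tag{10}$$

**LEMMA 1.** *One can choose $a$ so that, for all sufficiently large $m$, every $S_\theta$ with $\theta\in\Theta_m$ belongs to $\Sigma_D$ and has invariant density $f_\theta$.*

*Proof.* Here $C$ denotes constants depending only on $p$. By (10), for each $a$ and all large $m$,

$$C^{-1}e^{-|x|/a}\le af_\theta(x)\le Ce^{-|x|/a},\qquad x\in\mathbb R. \tag{11}$$

As $\int\phi_j=0$, the function $f_\theta$ is a positive probability density. The trend $S_\theta$ is smooth and equals $-\operatorname{sgn}(x)/(2a)$ for large $|x|$. Hence $S_\theta\in\Sigma_0$, with invariant density $f_\theta$. By (8), (9), orthonormality and $0\le U\le1$,

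$$\big\|f_\theta^{(k+1)}\big\|\le a^{-k-3/2}\big\|p^{(k+1)}\big\|+\sqrt{\rho R}+o_m(1). \tag{12}$$

Conditions (3)–(5) are checked together. Write $\Psi=\Psi_{S_\theta}$. The numerator of $\Psi(x,y)$ is at most $1$ in absolute value. When $|y|>|x|$, its absolute value is the mass of the tail beyond $y$, which is at most $Ce^{-|y|/a}$. So (11) gives

$$|\Psi(x,y)|\le Ca\,e^{\min(|x|,|y|)/a}\le Ca\,e^{2|x|/(3a)}e^{|y|/(3a)}.$$

Since $\mathbf E_\theta e^{2|\xi|/(3a)}\le C$ by (11), we obtain

$$x^2+\mathbf E_\theta\Psi(x,\xi)^2+a^{-2}\,\mathbf E_\theta\Big[\int_0^\xi\Psi(x,y)\,dy\Big]^2\le Ca^2e^{4|x|/(3a)}.$$

Put $N(B)=\int_{|x|<B}f_\theta'(x)^2e^{4|x|/(3a)}dx$. The left-hand sides of (3) and (5) are then at most $Ca^2N(\infty)$. That of (4) is at most

$$Ca^4\sup_{B>B_0}B^{-2}N(B)\le Ca^4B_0^{-2}N(a)+Ca^2N(\infty),$$

as one sees by separating $B\le a$ from $B>a$.

Now $N(a)=o_m(1)$ by (10), and $N(\infty)-N(a)\le Ca^{-3}$ by the substitution $x=az$. All three left-hand sides are therefore at most $C/a+o_m(1)$. It remains to take $a$ so large that $C/a<D$ and the first two terms in (12) add up to less than $\sqrt R$. □

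Fix such an $a$. Write $\partial_j=\partial/\partial\theta_j$ and

$$I=\frac{aT}{2\rho^2}.$$

The next lemma is the van Trees inequality [7] for our family. We include its proof.

**LEMMA 2.** *There is an $m$ with the following property. Let $T\ge1$ and $n>m$. Let $q$ be a $C^1$ probability density of $\theta=(\theta_{m+1},\dots,\theta_n)$, supported in $\{Q\le\rho R\}$, with $J_j=\int_{\{q>0\}}(\partial_jq)^2/q<\infty$ for $m<j\le n$. Then every estimator satisfies*

$$\sup_{S\in\Sigma_D}R_T(\bar\vartheta_T,f_S')\ge\sum_{j=m+1}^n\frac{\rho^2}{I+J_j}.$$

*Proof.* Take $m$ large enough for Lemma 1. Let $\nu$ be the $\sigma$-finite law of Brownian motion on $[0,T]$ with Lebesgue measure as initial distribution. The trend $S_\theta$ is bounded. By Girsanov's theorem and Itô's formula for $\ln f_\theta$, the law of $X^T$ has the $\nu$-density

$$L_\theta=\sqrt{f_\theta(X_0)f_\theta(X_T)}\,\exp\Big\{-\frac12\int_0^T(S_\theta'+S_\theta^2)(X_t)\,dt\Big\}.$$

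This is smooth in $\theta$ for every path.

Put $v=\partial_j\ln f_\theta=\phi_j/f_\theta$, so that $\partial_jS_\theta=v'/2$. Differentiating, and then applying Itô's formula to $v$ under $\mathbf P_\theta$, we find

$$\begin{aligned}\ell_j=\partial_j\ln L_\theta&=\frac{v(X_0)+v(X_T)}2-\frac12\int_0^T\Big(\frac{v''}2+S_\theta v'\Big)(X_t)\,dt\\&=v(X_0)+\frac12\int_0^Tv'(X_t)\,dW_t.\end{aligned}$$

In particular, $\mathbf E_\theta\ell_j=\int\phi_j=0$. The function $v$ vanishes outside $[-a,a]$. By (8) and (10), $v=o_m(1)$ and $v'=(2a/\rho)Ue_j+o_m(1)$. Stationarity now gives

$$\mathbf E_\theta\ell_j^2=\int v^2f_\theta+\frac T4\int (v')^2f_\theta\le o_m(1)+\frac T4\Big(\frac{2a}\rho+o_m(1)\Big).$$

We choose $m$ so that this is at most $I$ for all $T\ge1$, $j>m$ and $\theta\in\Theta_m$.

We may assume that the maximal risk of $\bar\vartheta_T$ is finite. Let $\mathbb E$ denote integration with respect to $L_\theta\,q(\theta)\,d\theta\,d\nu$, and put

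$$\Delta_j=\int_{-a}^a(\bar\vartheta_T-f_\theta')\,e_j.$$

By Lemma 1 and Bessel's inequality, the maximal risk is at least $\sum_j\mathbb E\Delta_j^2$. Two integrations by parts in $x$ give

$$-\partial_j\Delta_j=\int\phi_j'e_j=\int Ue_j^2\ge1-\frac1a\int_{-a}^a(1-U)\ge\rho.$$

Since $q$ has compact support, we can also integrate by parts in $\theta_j$:

$$\rho\le\iint\Delta_j\,\partial_j(L_\theta q)\,d\theta\,d\nu=\mathbb E\Big[\Delta_j\Big(\ell_j+\frac{\partial_jq}q\Big)\Big]\le\big(\mathbb E\Delta_j^2\big)^{1/2}(I+J_j)^{1/2}.$$

The last step uses the Cauchy–Schwarz inequality and $\mathbf E_\theta\ell_j=0$. It also shows that the double integral converges absolutely. Hence $\mathbb E\Delta_j^2\ge\rho^2/(I+J_j)$, and summation proves the lemma. □

Fix this $m$. It remains to choose the prior, and from now on all limits are taken as $T\to\infty$. Put $u_j=\lambda_j/\alpha$ and let $n$ be the largest index with $u_n<1$. For $m<j\le n$ define

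$$\sigma_j^2=\frac{u_j^{-k}-1}{I},\qquad b_j=\lambda_j^{2k}\sigma_j^2=\frac{\alpha^{2k}}I\,u_j^k(1-u_j^k).$$

Then $\max_jb_j\le\alpha^{2k}/I\to0$. The points $u_j$ have spacing $\delta=\pi/(2a\alpha)\to0$, and $1/I=4\rho^2\alpha\delta/(\pi T)$. Convergence of Riemann sums and (7) therefore give

$$\sum_jb_j\to\rho^2R,\qquad \sum_j\frac1{I+\sigma_j^{-2}}=\frac1I\sum_j(1-u_j^k)=\rho^2r_T\,(1+o(1)). \tag{13}$$

Let $\gamma$ be the joint density of independent centred Gaussian variables with variances $\sigma_j^2$. Fix a smooth function $w:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\rho^2R]$ and to $0$ on $[\rho R,\infty)$. The density

$$q=\frac{w(Q)^2\,\gamma}{Z},\qquad Z=\int w(Q)^2\,\gamma\,d\theta,$$

is smooth and supported in $\{Q\le\rho R\}$.

Under $\gamma$, the variable $Q$ has mean $\sum b_j\to\rho^2R$ and variance $2\sum b_j^2\to0$. Hence $Z\to w(\rho^2R)^2=1$. Moreover,

$$\partial_jq=-\frac{\theta_j}{\sigma_j^2}\,\big[w(Q)-4b_jw'(Q)\big]\,\frac{w(Q)\,\gamma}{Z},$$

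so that, uniformly in $j$,

$$J_j\le\frac{(1+4b_j\sup|w'|)^2}{Z\sigma_j^2}=\frac{1+o(1)}{\sigma_j^2}. \tag{14}$$

By Lemma 2, (13) and (14), the minimax risk is at least $\rho^4r_T(1+o(1))$. As $\rho<1$ was arbitrary, Theorem 1 follows. □

## 3. Efficiency of a Kernel-type Estimator

For $B\in(B_0,\infty]$ consider the estimator

$$\vartheta_{T,B}(x)=\frac2T\int_0^TK(x-X_t)\,\chi_{\{|X_t|<B\}}\,dX_t,$$

where

$$K(x)=\frac1\pi\int_0^\alpha\big(1-(\lambda/\alpha)^k\big)\cos(\lambda x)\,d\lambda.$$

The choice $B=\sqrt T$ gives the estimator of [5]. The choice $B=\infty$ means that there is no truncation.

**THEOREM 2.** *Let $k\ge1$ be an integer and $R,D,B_0>0$. For all $T>0$ and $B\in(B_0,\infty]$,*

$$\sup_{S\in\Sigma_D}R_T(\vartheta_{T,B},f_S')^{1/2}\le\sqrt{r_T}+2\sqrt{\frac DT}+\frac{\sqrt D}B. \tag{15}$$

*In particular, for $B=\sqrt T$ and for $B=\infty$,*

$$\limsup_{T\to\infty}\ \sup_{S\in\Sigma_D}T^{2k/(2k+1)}R_T(\vartheta_{T,B},f_S')\le P(k,R).$$

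*Proof.* Fix $S\in\Sigma_D$ and omit the subscript $S$. By (2), the positive function $f$ is $C^1$, so we may take $S=f'/(2f)$ to be continuous. Also $f'\in L^2$, because the Fourier transform $\hat f$ is bounded and $\lambda^{k+1}\hat f(\lambda)$ is square integrable.

A regular scalar diffusion has a symmetric transition density with respect to its speed measure [9, §4.11]. For (1), this measure is a multiple of $f(x)\,dx$. The stationary process is therefore reversible: $(X_t)_{0\le t\le T}$ and $(X_{T-t})_{0\le t\le T}$ have the same law. This yields the following known inequality (cf. [10, 12]).

**LEMMA 3.** *Let $h$ be a locally bounded Borel function with $\mathbf E|h(\xi)|<\infty$, and put $g(y)=2\int h(z)f(z)\Psi(z,y)\,dz$. Then*

$$\mathbf{Var}\int_0^Th(X_t)\,dt\le T\,\mathbf Eg(\xi)^2.$$

*Proof.* We may assume that $\mathbf Eg(\xi)^2<\infty$. Adding a constant to $h$ does not change $g$, so we may also assume that $\mathbf Eh(\xi)=0$. Then $g(y)f(y)=2\int_{-\infty}^yhf$. Thus $g$ is locally absolutely continuous and $g'/2+Sg=h$ almost everywhere. Put

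$$A=\int_0^Th(X_t)\,dt,\qquad H=\int_{X_0}^{X_T}g(y)\,dy.$$

Itô's formula holds for functions with a locally absolutely continuous derivative, by the Itô–Tanaka and occupation formulas [14, Ch. VI, §1]. Applied to a primitive of $g$, it gives $H-A=\int_0^Tg(X_t)\,dW_t$.

Time reversal preserves $A$ and changes the sign of $H$. Hence

$$\mathbf E(A+H)^2=\mathbf E(A-H)^2=T\,\mathbf Eg(\xi)^2.$$

The claim follows from $2A^2\le(A+H)^2+(A-H)^2$. □

The kernel $K$ is bounded and has Fourier transform $\hat K(\lambda)=(1-|\lambda/\alpha|^k)_+$. Since $0\le\hat K\le1$, convolution with $K$ is a contraction of $L^2$.

Put $f_B'(z)=f'(z)\chi_{\{|z|<B\}}$ and $h_x(z)=K(x-z)f_B'(z)/f(z)$. The function $h_x$ is locally bounded, $\mathbf E|h_x(\xi)|\le\|K\|\,\|f'\|$, and $\mathbf Eh_x(\xi)=(K*f_B')(x)$. Substituting (1) into the estimator, we get

$$\vartheta_{T,B}-f'=\big(M+K*f'-f'\big)+V+K*(f_B'-f'), \tag{16}$$

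where

$$M(x)=\frac2T\int_0^TK(x-X_t)\chi_{\{|X_t|<B\}}\,dW_t,\qquad V(x)=\frac1T\int_0^Th_x(X_t)\,dt-\mathbf Eh_x(\xi).$$

We bound the three terms of (16) in turn.

For the first, note that $\mathbf EM(x)=0$ and $|1-\hat K(\lambda)|\le|\lambda/\alpha|^k$. The Itô isometry, Plancherel's identity, (2) and (7) give

$$\begin{aligned}\mathbf E\|M+K*f'-f'\|^2&\le\frac4T\|K\|^2+\frac R{\alpha^{2k}}\\&=\frac{4\alpha}{\pi T}\int_0^1\big[(1-u^k)^2+u^k(1-u^k)\big]\,du=r_T.\end{aligned}$$

For the second, apply Lemma 3 to $h_x$ and integrate over $x$. By the contraction property and (5),

$$\mathbf E\|V\|^2\le\frac4T\,\mathbf E\big\|K*\big(f_B'\,\Psi(\cdot,\xi)\big)\big\|^2\le\frac4T\,\mathbf E\|f'\,\Psi(\cdot,\xi)\|^2\le\frac{4D}T.$$

The third term vanishes if $B=\infty$. Otherwise its norm is at most $\|f_B'-f'\|\le\sqrt D/B$, by (3).

The triangle inequality now proves (15). The last assertion of the theorem follows because $T^{-1}=o(r_T)$. □

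## 4. Remarks

1. Section 3 does not use condition (4), and it uses (3) only when $B<\infty$. Enlarging the parameter set preserves a lower bound. Hence (6) also holds on the set of all $S\in\Sigma_0$ satisfying only (2) and (5), and $\vartheta_{T,\infty}$ is asymptotically efficient there.

2. The constant $D$ may grow with the observation time. If $D_T>0$ is nondecreasing and $D_T=o(T^{1/(2k+1)})$, then Theorem 1 and (15) with $B=\infty$ show that (6) holds with $\Sigma_{D_T}$ in place of $\Sigma_D$.
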